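\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem*{dfn*}{Definition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sK}{\mathsf{K}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\med}{\operatorname{med}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Dimension-Free Lipschitz Transport Via Concentration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lipschitz transport maps onto measures on $\R^n$ are constructed from concentration hypotheses, with constants independent of $n$. It is shown that a semi-log-concave measure $\mu$ satisfying a log-Sobolev inequality is an exact Lipschitz image of $\nu\otimes\gamma$, for every $\nu$ which has Gaussian concentration and lies at bounded $1$-Wasserstein distance from $\mu$. Here $\gamma$ is a Gaussian measure of dimension proportional to $n$. Two consequences are derived. First, a one-sided Holley--Stroock lemma holds for Lipschitz transport: if $\nu$ is an $L$-Lipschitz image of a standard Gaussian measure and $\mu\le e^D\nu$ is log-concave, then $\mu$ is a $CL\sqrt{1+D}$-Lipschitz image of one. A version for semi-log-concave $\mu$ holds up to a sharp curvature threshold. Second, a semi-log-concave measure with $p$-exponential concentration, $p>2$, is a dimension-free Lipschitz image of a higher-dimensional Gaussian measure. For log-concave measures, the case $p=2$ is reduced to an approximation problem, which is left open. The main tool is a dimension-free transport onto perturbations of the Gaussian measure of small quadratic growth.
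\end{abstract}

\section{Introduction}

Let $\mu$ be a probability measure on $\R^n$, and let $\gamma_N$ be the standard Gaussian measure on $\R^N$. There are several senses in which $\mu$ may be no more spread out than a Gaussian measure. The weakest is concentration. We write $L_{Con}(\mu)$ for the least $L$ such that
\[
\int e^{tu}\,d\mu\le e^{L^2t^2/2}\qquad\text{for all $t\in\R$ and all $1$-Lipschitz $u$ with }\int u\,d\mu=0 .
\]
A stronger one is the log-Sobolev inequality. We write $L_{LS}(\mu)$ for the least $L$ such that $\Ent_\mu(f^2)\le 2L^2\int|\nabla f|^2d\mu$ for all locally Lipschitz $f$. The strongest is the existence of a Lipschitz parametrization, as in Caffarelli's contraction theorem \cite{Caf}:
\[
L_{Lip}(\mu):=\inf\{\,\|T\|_{Lip}\;;\;N\ge1,\ T:\R^N\to\R^n,\ T_\#\gamma_N=\mu\,\} .
\]
As in \cite{MS1}, the dimension of the source is left free. One has $L_{Con}\le L_{LS}\le L_{Lip}$, as part of the hierarchy
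\begin{multline}\label{eq:hier}
\text{Lipschitz transport}\Rightarrow\text{Isoperimetry}\Rightarrow\text{log-Sobolev}\\
\Rightarrow\text{Transport-Entropy}\Rightarrow\text{Concentration}.
\end{multline}
The top tier gives much more than the scalar inequalities below it. For instance, it transfers to $\mu$ Gromov's waist inequality in every codimension \cite{Gro}, and the Maurey--Pisier inequality for functions with values in any Banach space \cite{Pis}.

E.~Milman \cite{M1} proved that the four lower tiers are equivalent, with dimension-free constants, when the curvature is bounded below and the concentration is strong enough. He deduced in \cite{M2} that these tiers are stable under very rough perturbations of the measure, the point being that stability of concentration is elementary. The purpose of this work is to bring the top tier into this picture, in the Euclidean setting.

\subsection{Setup}

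\begin{dfn*}
A probability measure $\mu=e^{-V}dx$ on $\R^n$ is called $\kappa$-semi-log-concave $(\kappa\ge0)$ if $V+\kappa|x|^2/2:\R^n\to\R\cup\{+\infty\}$ is convex. When $\kappa=0$ it is called log-concave.
\end{dfn*}

No smoothness of $V$, and no upper bound on its Hessian, is assumed.

\subsection{Stability of Lipschitz transport}

Our main result is Theorem \ref{thm:main}. Let $\mu$ be $\kappa$-semi-log-concave, let $\nu$ be any probability measure on $\R^n$, and assume that
\[
L_{LS}(\mu)\le\ell,\qquad L_{Con}(\nu)\le\ell,\qquad W_1(\mu,\nu)\le\ell ,
\]
where $W_1$ is the $1$-Wasserstein distance. We construct a map $T:\R^n\times\R^{mn}\to\R^n$ such that, for independent $Y\sim\nu$ and $G\sim\gamma_{mn}$,
\[
T(Y,\ell G)\sim\mu,\qquad\text{with $m$ and $\|T\|_{Lip}$ bounded in terms of $\kappa\ell^2$ only.}
\]
Thus a bound on the average displacement of a coupling produces an exact and globally Lipschitz map. Every property of $\nu$ which survives Lipschitz maps and products with Gaussian measures is inherited by $\mu$. In particular:
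\begin{enumerate}
\item A semi-log-concave measure is a Lipschitz image of a Gaussian measure if and only if it satisfies a log-Sobolev inequality and is at bounded $W_1$ distance from such an image. The equivalence is dimension-free (Corollary \ref{cor:char}).
\item Assume $\kappa L_{Con}(\nu)^2<1$. If $\mu\le e^D\nu$, or if $\mu$ and $\nu$ are at bounded distance in the $\Psi_1$-Lipschitz metric of \cite{M2}, then no log-Sobolev inequality needs to be assumed (Corollary \ref{cor:HS}). So the Gaussian-level stability theorems of \cite{M2} are, in $\R^n$, induced by a Lipschitz map. The threshold $1$ is sharp.
\item If $\mu\le e^D\nu$ is log-concave, then $L_{Lip}(\mu)\le C\sqrt{1+D}\,L_{Lip}(\nu)$, and the dependence on $D$ is optimal. For example, the uniform measure on a convex subset of $[0,1]^n$ of volume $v$ has $L_{Lip}\le C\sqrt{1+\log(1/v)}$.
\end{enumerate}

\subsection{From concentration to Lipschitz transport}

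Our second result involves no reference measure. Assume that $\mu$ is $\kappa$-semi-log-concave and has $p$-exponential concentration for some $p>2$:
\begin{equation}\label{eq:pconc}
\mu\{u>\med_\mu u+r\}\le\exp(1-(r/\sigma)^p)\qquad\text{for all $r\ge0$ and $1$-Lipschitz $u$.}
\end{equation}
This is the range of $p$ in which the results of \cite{M1,M2} need no smallness of $\kappa$. We show in Theorem \ref{thm:conc} that $L_{Lip}(\mu)\le C(p,\kappa,\sigma)$, and that $L_{Lip}(\mu)\le C\sigma\sqrt{p/(p-2)}$ if $\kappa=0$. A tail of order $\exp(-r^2\log^{1+\eps}r)$ already suffices for a dimension-free bound.

We do not settle the endpoint $p=2$, that is, whether $L_{Lip}\le CL_{Con}$ for all log-concave measures. Corollary \ref{cor:char} reduces it to constructing maps with a $W_1$ error of order $L_{Con}$.

\subsection{Previous results and method}

Dimension-free Lipschitz maps from the Gaussian measure were obtained for uniformly log-concave targets by Caffarelli \cite{Caf}, and by Kim and Milman \cite{KM} using the heat flow. Mikulincer and Shenfeld \cite{MS1,MS2} treated semi-log-concave measures in terms of the diameter of their support, and Gw\'o\'zd\'z \cite{Gw1} recently did so for the Brenier map. These works are the closest to Theorem \ref{thm:conc}, and correspond to $p=\infty$ in \eqref{eq:pconc}. For finite $p$, condition \eqref{eq:pconc} allows two typical points to be at distance of order $\sigma n^{1/p}$, as the example of a ball shows.

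Closest to Theorem \ref{thm:main} are the perturbative results of Colombo--Figalli--Jhaveri \cite{CFJ}, Neeman \cite{Nee} and Fathi--Mikulincer--Shenfeld \cite{FMS}; see also \cite{BP,CE,Gw2}. There the reference potential is uniformly convex, at least at large distances, and its perturbation is bounded or Lipschitz. Most of these results give explicit constants and maps from $\R^n$ to itself, which ours do not. On the other hand, we know of no earlier dimension-free construction which uses only concentration and an integral distance between the two measures. The Brenier map cannot serve this purpose, even in the plane (Proposition \ref{prop:Brenier}).

The proof begins by running, from $\nu$, a Markov chain which preserves $\mu$ and is a Lipschitz function of Gaussian noise. After a bounded number of steps the law is $e^g\mu$. The function $g$ need not be bounded or Lipschitz. However, hypercontractivity shows that it is at most a constant plus a small multiple of the squared distance to a set of measure $1/2$. We cancel $g$, up to a bounded error, by deforming the noise of the last few steps. The deformation moves each point along a fixed flow for a time which depends on the point. This changes the differential of the flow by a matrix of rank one, and so the Jacobian is controlled independently of the dimension. The remaining bounded error is removed with Cheeger's inequality.

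\subsection{Organization}

Section \ref{sec:pre} collects known results. The Markov chain is studied in Section \ref{sec:chain}, and the two corrections are constructed in Section \ref{sec:corr}. The main theorem and its corollaries are proved in Section \ref{sec:stab}, and the passage from concentration to transport in Section \ref{sec:conc}. Section \ref{sec:sharp} contains counterexamples.

\section{Preliminaries}\label{sec:pre}

The letters $c,C,C_1,\dots$ denote positive constants, which are universal unless stated otherwise. They never depend on a dimension. Matrices carry the operator norm, and products of Euclidean spaces carry the Euclidean norm.

\subsection{Definitions and Notation}

We write $d_A$ for the distance to a set $A$, $W_p$ for the $p$-Wasserstein distance, and $H(\nu|\mu)$ for the relative entropy. If $L_{Con}(\mu)\le\ell$ and $u$ is $1$-Lipschitz with mean or median zero, then
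\begin{equation}\label{eq:psi2}
\int\exp(cu^2/\ell^2)\,d\mu\le2 .
\end{equation}
If $\mu,\nu$ have finite first moments, Kantorovich duality gives a coupling $X\sim\mu$, $Y\sim\nu$ and a $1$-Lipschitz $u$ with
\begin{equation}\label{eq:Kant}
|X-Y|=u(X)-u(Y)\ \text{ a.s.},\qquad\E|X-Y|=W_1(\mu,\nu).
\end{equation}
We denote by $\mu_t$ the convolution of $\mu$ with the centered Gaussian measure of covariance $t\,Id$. By tensorization, $L_{LS}(\mu_t)^2\le L_{LS}(\mu)^2+t$.

We use the following standard fact \cite[Section 8.1]{AGS}. Suppose that a weakly continuous curve of probability measures solves $\partial_tm_t+\dv(v_tm_t)=0$ on a compact time interval, with $|v_t(0)|$ and $\|v_t\|_{Lip}$ bounded. Then the flow of $v_t$ pushes $m_0$ onto $m_t$.

\subsection{The Lower Tiers of the Hierarchy}

The first result below is the Gaussian case of the main theorem of \cite{M1}, combined with the implication from isoperimetry to the log-Sobolev inequality. See Theorem 2.4 and the proof of Theorem 3.8 in \cite{M2}. (For $n=1$, take the product with a short interval.)

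\begin{thm}[Milman]\label{thm:Mil}
Let $\mu$ be $\kappa$-semi-log-concave, $a>\kappa/2$ and $b\ge0$. Assume that $\mu\{u>\med_\mu u+r\}\le e^{b-ar^2}$ for all $r\ge0$ and all $1$-Lipschitz $u$. Then $L_{LS}(\mu)^2\le C(\kappa/a,b)/a$. When $\kappa=0$, one has $L_{LS}(\mu)^2\le C(1+b)/a$.
\end{thm}

\begin{thm}[Bakry--Ledoux \cite{BL}]\label{thm:BL}
If $\mu$ is $\frac12$-semi-log-concave and $L_{LS}(\mu)\le\ell$, then Cheeger's inequality holds:
\[
\int\Big|\phi-\int\phi\,d\mu\Big|\,d\mu\le C(\ell)\int|\nabla\phi|\,d\mu\qquad\forall\phi\in C_c^\infty(\R^n).
\]
\end{thm}

The result of \cite{BL} concerns smooth densities with any fixed curvature lower bound. To obtain the statement above, apply it to $\mu_t$, which is smooth and $1$-semi-log-concave for $t\le1$, and let $t\to0$.

\section{A Lipschitz Markov chain}\label{sec:chain}

In this section $\mu$ is $\kappa$-semi-log-concave with $\kappa\le1/2$. For $\theta\in\R^n$, let $\mu^\theta$ be the probability measure proportional to $e^{-|y-\theta|^2/2}\mu(dy)$. It is the conditional law of $X\sim\mu$ given $X+G=\theta$, where $G\sim\gamma_n$ is independent of $X$. Set
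\[
Pf(y):=\E f(y+G),\qquad Qf(\theta):=\int f\,d\mu^\theta,\qquad\sK:=PQ .
\]
Then $(f\mu)*\gamma_n=(Qf)\mu_1$, and $P:L^2(\mu_1)\to L^2(\mu)$ is the adjoint of $Q$. Hence the Markov kernel $\sK$ is reversible with respect to $\mu$. It is the proximal sampler of \cite{LST,CCSW}, and the operator $Q$ was studied in \cite{KP}.

By the Brascamp--Lieb inequality \cite{BrL}, the covariance of $\mu^\theta$ is at most $2\,Id$. For a bounded scalar or vector-valued $v$, the differential of $Qv$ at $\theta$ is the $\mu^\theta$-covariance of $v(y)$ and $y$. Therefore
\begin{equation}\label{eq:QLip}
\|Qv\|_{Lip}\le\sqrt2\,\big\||v|\big\|_{L^\infty(\mu)} .
\end{equation}

\subsection{Representation by Gaussian Noise}

The next map is that of Kim and Milman \cite{KM}, in a different time variable. We need to follow its dependence on $\theta$.

\begin{lem}\label{lem:R}
There is $R:\R^n\times\R^n\to\R^n$ with $R(\theta,\cdot)_\#\gamma_n=\mu^\theta$ for every $\theta$, and
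\[
|R(\theta,x)-R(\theta',x')|\le\frac{|\theta-\theta'|+|x-x'|}{1-\kappa}.
\]
\end{lem}

\begin{proof}
Put $a=1-\kappa$ and $\varphi_s(z)=\log\int\exp(\ip zy-(1+s^2)|y|^2/2)\,d\mu(y)$. By Brascamp--Lieb, $0\le\nabla^2\varphi_s\le(a+s^2)^{-1}Id$. If $Y\sim\mu^\theta$ is independent of $G$, then $\E[Y\,|\,G+sY=x]=\nabla\varphi_s(\theta+sx)$. The laws of $G+sY$ therefore solve the continuity equation with this velocity. So the solution of
\[
\dot x_s=\nabla\varphi_s(\theta+sx_s),\qquad x_0=x ,
\]
has the law of $G+sY$ when $x\sim\gamma_n$. The distance $\Delta_s$ between the solutions for $(\theta,x)$ and $(\theta',x')$ satisfies $\dot\Delta_s\le(|\theta-\theta'|+s\Delta_s)/(a+s^2)$. Hence
\[
\Delta_s\le\frac sa\,|\theta-\theta'|+\sqrt{\frac{a+s^2}{a}}\,|x-x'| .
\]
The maps $(\theta,x)\mapsto x_s/s$, $s\ge1$, are thus uniformly Lipschitz, and for each $\theta$ the law of $x_s/s$ tends to $\mu^\theta$. Tightness bounds these maps at the origin. Take for $R$ a locally uniform subsequential limit as $s\to\infty$.
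\end{proof}

One step of the chain is $y\mapsto R(y+G,G')$, with $G,G'$ independent standard Gaussian vectors. By iteration we obtain $4^k$-Lipschitz maps
\begin{equation}\label{eq:Phi}
\Phi_k:\R^n\times\R^{2kn}\to\R^n,\qquad\Phi_k(y,\cdot)_\#\gamma_{2kn}=\sK^k(y,\cdot).
\end{equation}

\subsection{Hypercontractivity and Lyapunov Functions}

Assume now in addition that $L_{LS}(\mu)\le\ell$. The next lemma combines two known arguments. One is Gross's \cite{Gross}, run along the heat flow (cf.\ \cite{CCSW,KV}). The other is the Euclidean case of Wang's Harnack inequality \cite{Wang}.

\begin{lem}\label{lem:hyper}
For $p>1$ and $\eta>0$ there is $k=k(\ell,p,\eta)\ge1$ with the following property. For every $0\le f\in L^p(\mu)$ there is a set $A$ with $\mu(A)\ge1/2$ such that
\[
\sK^kf\le2\|f\|_{L^p(\mu)}\exp(\eta\,d_A^2)\qquad\text{on }\R^n .
\]
\end{lem}

\begin{proof}
We first show that
\begin{equation}\label{eq:hyper}
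\|Qf\|_{L^q(\mu_1)}\le\|f\|_{L^p(\mu)},\qquad q-1=(1+\ell^{-2})(p-1).
\end{equation}
By truncation we may assume that $f$ lies between two positive constants. Let $f_t=d(f\mu)_t/d\mu_t$ and $q=q(t)=1+(1+t\ell^{-2})(p-1)$. Both $(f\mu)_t$ and $\mu_t$ solve the heat equation, so an integration by parts gives, for $t>0$,
\[
\Big(\int f_t^q\,d\mu_t\Big)\frac{d}{dt}\log\|f_t\|_{L^q(\mu_t)}
=\frac{\dot q}{q^2}\Ent_{\mu_t}(f_t^q)-\frac{q-1}2\int f_t^{q-2}|\nabla f_t|^2d\mu_t .
\]
Since $\dot q=(q-1)/(\ell^2+t)$ and $L_{LS}(\mu_t)^2\le\ell^2+t$, the right side is non-positive. Jensen's inequality gives $\|f_t\|_{L^{q(t)}(\mu_t)}\le\|f\|_{L^{q(t)}(\mu)}$. Letting $t\to0$ proves \eqref{eq:hyper}.

Now choose $k$ so that $q:=1+(1+\ell^{-2})^k(p-1)\ge1+1/(2\eta)$, and put $g=Q\sK^{k-1}f$. As $P$ is a contraction in every $L^r$ norm, \eqref{eq:hyper} gives $\int P(g^q)\,d\mu=\int g^qd\mu_1\le\|f\|_p^q$. So $A=\{P(g^q)\le2\|f\|_p^q\}$ has measure at least $1/2$. H\"older's inequality yields
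\[
Pg(y)\le\big(P(g^q)(y')\big)^{1/q}\exp\Big(\frac{|y-y'|^2}{2(q-1)}\Big),
\]
and we optimize over $y'\in A$.
\end{proof}

Lyapunov functions are a familiar companion of functional inequalities \cite{CGWW}. Those built from the distance to a point have dimension-dependent constants, so we use distances to large sets.

\begin{lem}\label{lem:Lyap}
There are $k$ and $M_0$, depending only on $\ell$, such that for every set $A$ with $\mu(A)\ge1/2$ there is a $2$-Lipschitz function $u\ge d_A$ with $\sK^ku\le M_0+u/4$.
\end{lem}

\begin{proof}
By \eqref{eq:psi2} there is $a=a(\ell)>0$ with $\|\exp(ad_A^2)\|_{L^2(\mu)}\le2$ whenever $\mu(A)\ge1/2$. Apply Lemma \ref{lem:hyper} to this function, with $p=2$ and $\eta=a/64$. By Jensen's inequality, $a(\sK^kd_A)^2\le\log4+ad_{A'}^2/64$ for some $A'$ with $\mu(A')\ge1/2$. Hence
\[
\sK^kd_A\le M_0/2+d_{A'}/8,\qquad M_0:=2\sqrt{(\log4)/a}.
\]
Put $A_0=A$, $A_{j+1}=A_j'$ and $u=\sum_{j\ge0}2^{-j}d_{A_j}$. The series converges, because every $A_j$ meets a fixed ball of measure greater than $1/2$. Summing the last inequality proves the claim.
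\end{proof}

\section{Two correction procedures}\label{sec:corr}

\subsection{Bounded Perturbations}

The first procedure is the construction of Dacorogna and Moser \cite{DM} (see \cite{CP} for a recent version on $\R^n$). We obtain its vector field by duality from Cheeger's inequality, and then smooth it.

\begin{lem}\label{lem:Moser}
Let $\mu$ be $\frac12$-semi-log-concave with $L_{LS}(\mu)\le\ell$. Let $f\mu$ be a probability measure with $|\log f|\le B$. Then some $C(\ell,B)$-Lipschitz map $S:\R^n\to\R^n$ pushes $(f\mu)*\gamma_n$ onto $\mu_1$.
\end{lem}

\begin{proof}
By Theorem \ref{thm:BL}, $|\int\phi(1-f)\,d\mu|\le C(\ell)e^B\int|\nabla\phi|\,d\mu$ for all test functions $\phi$. The Hahn--Banach theorem gives a vector field $v$ with $|v|\le C(\ell)e^B$ and $(1-f)\mu=-\dv(v\mu)$. Convolving with $\gamma_n$, we get $(1-Qf)\mu_1=-\dv((Qv)\mu_1)$. So the measures $((1-t)Qf+t)\mu_1$, $t\in[0,1]$, solve the continuity equation with velocity
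\[
v_t=\frac{Qv}{(1-t)Qf+t}.
\]
The denominator is at least $e^{-B}$. By \eqref{eq:QLip}, $v_t$ is bounded and $C(\ell,B)$-Lipschitz. Let $S$ be its flow at time $1$.
\end{proof}

\subsection{Perturbations of Quadratic Growth}

The next proposition is the main tool of this work. Its hypothesis resembles the condition of Aida and Shigekawa \cite{AS} for perturbing log-Sobolev inequalities. No bound on the second derivatives of $h$ is required. We write $z=(y,x)\in\R^n\times\R^N$, and regard $y$ as a parameter.

\begin{prop}\label{prop:quad}
There are universal constants $\eps_0,C>0$ such that the following holds. Let $r:\R^n\times\R^N\to[1,\infty)$ be $1$-Lipschitz, with $\int r(y,x)^2d\gamma_N(x)\le B$ for all $y$. Let $h$ be a locally Lipschitz function on $\R^n\times\R^N$ with
\[
|h|\le\eps_0r^2,\qquad|\nabla h|\le\eps_0r\quad\text{a.e.}
\]
Then there are a $2$-Lipschitz map $\Psi$ of $\R^n\times\R^N$ to itself which preserves the coordinate $y$, and a function $w$ with $|w|\le CB$, such that for every $y$ the map $\Psi(y,\cdot)$ pushes $e^{w(y,\cdot)}\gamma_N$ onto $e^{h(y,\cdot)}\gamma_N$.
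\end{prop}

\begin{proof}
Mollification and a partition of unity give a smooth $\tilde h$ with $|\tilde h-h|\le\eps_0$ and $|\nabla\tilde h|\le2\eps_0r$. The term $(h-\tilde h)\circ\Psi$ can be absorbed in $w$. We may thus assume that $h$ is smooth, with $2\eps_0$ in place of $\eps_0$.

\emph{Step 1: a regular majorant of $r^2$.} Following Lasry and Lions \cite{LL}, put
\[
\theta_1(z)=\inf_{z'}\{r(z')^2+|z-z'|^2\},\qquad\theta_2(z)=\sup_{z'}\{\theta_1(z')-2|z-z'|^2\}.
\]
Since $r$ is $1$-Lipschitz, $r^2/2\le\theta_1\le r^2$ and $r^2/2\le\theta_2\le2r^2$. Clearly $\theta_2+2|z|^2$ is convex and $\theta_1-|z|^2$ is concave. Moreover,
\[
\theta_2(z)-2|z|^2=\sup_{z'}\{\theta_1(z')-|z'|^2-|2z-z'|^2\}
\]
is concave, being a partial supremum of a jointly concave function. Convolve $\theta_2$ with a mollifier supported in the ball of radius $1/2$. This gives a smooth $\Theta_0$ with $r^2/8\le\Theta_0\le5r^2$ and $\|\nabla^2\Theta_0\|\le4$.

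Let $O_tF(y,x)=\int F(y,e^{-t}x+\sqrt{1-e^{-2t}}\,x')\,d\gamma_N(x')$ be the Ornstein--Uhlenbeck semigroup in the variable $x$. Define
\[
\Theta_1=\int_0^\infty e^{-t}O_t\Theta_0\,dt,\qquad\Theta=\Theta_0+\Theta_1,\qquad\varrho=\sqrt\Theta,\qquad\bar\Theta(y)=\int\Theta(y,x)\,d\gamma_N(x).
\]
Then $O_t\Theta_1\le e^t\Theta_1$, $r\le3\varrho$ and $\bar\Theta\le10B$. Since $\Theta>0$ and $\|\nabla^2\Theta\|\le8$, we have $|\nabla\Theta|\le4\varrho$. In particular $\varrho$ is $2$-Lipschitz.

\emph{Step 2: a vector field.} Let $b$ be the vector field on $\R^n\times\R^N$ whose $y$-component vanishes and whose $x$-component is
\[
\int_0^\infty\nabla_xO_t\Theta\,dt=\int_0^\infty e^{-t}O_t\nabla_x\Theta\,dt .
\]
It is smooth and $8$-Lipschitz. As the generator of $O_t$ is $\Delta_x-\ip x{\nabla_x}$,
\begin{equation}\label{eq:divb}
\dv_xb-\ip xb=\bar\Theta-\Theta .
\end{equation}
By Jensen's inequality and the bound $O_t\Theta_1\le e^t\Theta_1$,
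\begin{equation}\label{eq:sizeb}
|b|\le4\int_0^\infty e^{-t}\big(\sqrt{O_t\Theta_0}+\sqrt{O_t\Theta_1}\big)\,dt\le12\sqrt{\Theta_1}\le12\varrho .
\end{equation}
Let $\phi_s$ be the flow of $b$. For $|s|\le1/50$ it follows that $\varrho/2\le\varrho\circ\phi_s\le2\varrho$ and $\|\nabla\phi_s-Id\|\le10|s|$.

\emph{Step 3: a time change.} For $|s|\le1/50$ set
\[
F(z,s)=\int_0^s\Theta(\phi_tz)\,dt-h(\phi_sz).
\]
If $\eps_0$ is small, \eqref{eq:sizeb} gives $|\ip b{\nabla h}|\le\Theta/2$. Hence
\[
\partial_sF(z,s)=(\Theta-\ip b{\nabla h})(\phi_sz)\ge\varrho(z)^2/8,\qquad|F(z,0)|\le18\eps_0\varrho(z)^2 .
\]
For small $\eps_0$, the equation $F(z,\tau)=0$ therefore has a unique solution $\tau=\tau(z)$, and $|\tau|\le144\eps_0$. At $s=\tau(z)$ we have $|\nabla_zF|\le C(|\tau|+\eps_0)\varrho$. By the implicit function theorem, $\tau$ is smooth and $|\nabla\tau|\le C\eps_0/\varrho$. Together with \eqref{eq:sizeb}, this gives $|b||\nabla\tau|\le C\eps_0$.

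Define $\Psi(z)=\phi_{\tau(z)}(z)$. Since $b(\phi_sz)=\nabla\phi_s(z)\,b(z)$,
\begin{equation}\label{eq:rankone}
\nabla\Psi=\nabla\phi_s\big|_{s=\tau}\,\big(Id+b\otimes\nabla\tau\big).
\end{equation}
Thus $\|\nabla\Psi-Id\|\le1/2$ and $|\ip b{\nabla\tau}|\le1/2$ if $\eps_0$ is small. So $\Psi$ is $2$-Lipschitz, and it restricts to a diffeomorphism of each fiber $\{y\}\times\R^N$.

By Liouville's formula and \eqref{eq:divb}, the Jacobian of $\phi_s$ on a fiber, with respect to $\gamma_N$, equals $\exp(s\bar\Theta-\int_0^s\Theta\circ\phi_t\,dt)$. By \eqref{eq:rankone}, the pull-back of $e^h\gamma_N$ under $\Psi$ has $\gamma_N$-density
\[
e^w:=\exp\big(\tau\bar\Theta-F(z,\tau)\big)\,(1+\ip b{\nabla\tau})=e^{\tau\bar\Theta}\,(1+\ip b{\nabla\tau}).
\]
Since $\bar\Theta\le10B$ and $B\ge1$, we get $|w|\le CB$.
\end{proof}

\section{Stability of Lipschitz transport}\label{sec:stab}

\subsection{Wasserstein Perturbations}

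\begin{thm}\label{thm:main}
For every $K\ge0$ there are $C_K<\infty$ and an integer $m=m_K$ such that the following holds in every dimension $n$. Let $\mu$ be a $\kappa$-semi-log-concave measure and $\nu$ a probability measure on $\R^n$. Assume that for some $\ell>0$,
\[
L_{LS}(\mu)\le\ell,\qquad L_{Con}(\nu)\le\ell,\qquad W_1(\mu,\nu)\le\ell,\qquad\kappa\ell^2\le K .
\]
Then there is a $C_K$-Lipschitz map $T:\R^n\times\R^{mn}\to\R^n$ such that $T(Y,\ell G)\sim\mu$ for independent $Y\sim\nu$ and $G\sim\gamma_{mn}$.
\end{thm}

\begin{proof}
By scaling we may assume that $\ell^2=2K+1$. Then $\kappa\le1/2$, and Section \ref{sec:chain} applies. Take $k$ and $M_0$ from Lemma \ref{lem:Lyap}, and put $\sT=\sK^k$, $\Phi=\Phi_k$ and $N=2kn$. A parameter $\eps\in(0,1)$ will be chosen small in terms of $\ell$. In this proof, constants may depend on $\ell$, but not on $\eps$.

\emph{Step 1: the initial density.} For the coupling \eqref{eq:Kant}, the variable $|X-Y|-W_1(\mu,\nu)$ is the difference of centered $1$-Lipschitz functions of $X$ and of $Y$. By \eqref{eq:psi2} and Cauchy--Schwarz, $\E\exp(3\delta|X-Y|^2)\le C$ for some $\delta=\delta(\ell)\in(0,1)$.

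Let $g_0=d\nu_1/d\mu_1$. Then $\nu\sK=f_0\mu$ with $f_0=Pg_0$. For $t\notin[0,1]$ the function $(a,b)\mapsto a^tb^{1-t}$ is convex on $(0,\infty)^2$. Two applications of Jensen's inequality give
\[
\int f_0^t\,d\mu\le\int g_0^t\,d\mu_1\le\E\exp\big(t(t-1)|X-Y|^2/2\big).
\]
Put $p=1+\delta$. Taking $t=p$ and $t=-\delta p$, we find $\|f_0+f_0^{-\delta}\|_{L^p(\mu)}\le C$.

\emph{Step 2: running the chain.} Apply Lemma \ref{lem:hyper} to $f_0+f_0^{-\delta}$, with $\eta=\delta\eps$. We obtain $j=j(\ell,\eps)$ and a set $A$ with $\mu(A)\ge1/2$, such that $f:=\sK^jf_0$ satisfies
\[
f+f^{-\delta}\le\sK^j(f_0+f_0^{-\delta})\le C\exp(\delta\eps d_A^2).
\]
Thus $|\log f|\le C_1+\eps d_A^2$, with $C_1\ge1$. By reversibility, $f\mu=\nu\sK^{j+1}$.

Let $u\ge d_A$ be given by Lemma \ref{lem:Lyap}. Put $M=10M_0+\sqrt{C_1/\eps}$ and $\rho=M+u$. Then $\rho$ is $2$-Lipschitz, and
\begin{equation}\label{eq:rho}
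|\log f|\le\eps\rho^2,\qquad\eps\rho^2\ge1,\qquad\sT\rho\le2\rho,\qquad\sT^2u\le\tfrac54M_0+\tfrac1{16}u\le\tfrac18\rho .
\end{equation}
The function $x\mapsto\rho(\Phi(y,x))$ is $C$-Lipschitz, and its Gaussian mean is at most $2\rho(y)$. So for small $\eps$, \eqref{eq:psi2} gives
\begin{equation}\label{eq:Tf}
\sT(f^{\pm2})\le\sT\big(e^{2\eps\rho^2}\big)\le2e^{16\eps\rho^2}\le e^{18\eps\rho^2}.
\end{equation}
Let $g=\log\sT f$. We claim that
\begin{equation}\label{eq:g}
|g|\le9\eps\rho^2,\qquad|\nabla g|\le C\sqrt\eps\,\rho .
\end{equation}
The first bound follows from \eqref{eq:Tf} and Jensen's inequality. Next, $\sT f$ is an everywhere finite Gaussian convolution of a positive function. Hence $g$ is smooth and $g+|y|^2/2$ is convex. For a unit vector $e$ and $t=\sqrt\eps\rho(y)$ we have $\rho(y+te)\le3\rho(y)$, and so
\[
t\ip{\nabla g(y)}e\le g(y+te)-g(y)+t^2/2\le91\,\eps\rho(y)^2 .
\]
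This is the second bound.

\emph{Step 3: deforming the noise.} We would like to run $k$ further steps with the noise weighted by $e^{-g\circ\Phi}$, which would produce exactly $\mu$. We use this weight only where the size of $\rho\circ\Phi$ is due to the noise rather than to the starting point. Let $\chi:[0,\infty)\to[0,1]$ be $4$-Lipschitz, equal to $1$ on $[0,1/4]$ and to $0$ on $[1/2,\infty)$. For $y,y'\in\R^n$ and $x\in\R^N$, put
\[
\bar h(y,y')=-g(y')\,\chi\Big(\frac{\sT u(y)}{\rho(y')}\Big),\qquad h(y,x)=\bar h(y,\Phi(y,x)).
\]
By \eqref{eq:Phi}, $\sT u$ is $C$-Lipschitz. So for a suitable $C_2$, the function
\[
r(y,x)=1+C_2^{-1}\big|\rho(\Phi(y,x))-\sT u(y)\big|
\]
is $1$-Lipschitz. For every $y$, the expression inside the absolute value has Gaussian mean exactly $M$. The Gaussian Poincar\'e inequality then gives $\int r(y,x)^2d\gamma_N(x)\le CM^2$, uniformly in $y$.

The function $h$ vanishes outside the closed set where $\sT u(y)\le\rho(\Phi(y,x))/2$. On that set, $\rho\circ\Phi\le2C_2r$, and the argument of $\chi$ has gradient at most $C/(\rho\circ\Phi)$ almost everywhere. Hence \eqref{eq:g} implies
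\[
|h|\le C\eps r^2,\qquad|\nabla h|\le C\sqrt\eps\,r\quad\text{a.e.}
\]
For small $\eps$, Proposition \ref{prop:quad} provides a $2$-Lipschitz map $\Psi$ which pushes $e^w(f\mu\otimes\gamma_N)$ onto $e^h(f\mu\otimes\gamma_N)$, where $|w|\le CM^2$.

\emph{Step 4: the effect of the cut-off.} Since $\sT$ is reversible, $\Phi$ pushes $e^h(f\mu\otimes\gamma_N)$ onto $\tilde f\mu$, where
\[
\tilde f(y')=\int f(y)\,e^{\bar h(y,y')}\,\sT(y',dy).
\]
If $\bar h(y,y')$ is replaced by $-g(y')$, this integral equals $1$. The two differ only for $y$ in $E_{y'}=\{y\,;\,\sT u(y)>\rho(y')/4\}$. The function $x\mapsto\sT u(\Phi(y',x))$ is $C$-Lipschitz, and by \eqref{eq:rho} its mean is at most $\rho(y')/8$. Gaussian concentration gives $\sT(y',E_{y'})\le\exp(-2c\rho(y')^2)$. By Cauchy--Schwarz, \eqref{eq:Tf} and \eqref{eq:g},
\[
|\tilde f(y')-1|\le e^{|g(y')|}\,\big(\sT(f^2)(y')\big)^{1/2}\,\sT(y',E_{y'})^{1/2}\le\exp\big((18\eps-c)\rho(y')^2\big).
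\]
As $\rho^2\ge1/\eps$, this is at most $1/2$ for small $\eps$. We now fix $\eps=\eps(\ell)$ meeting all the requirements above, which also fixes $j$ and $M$. It follows that $\Phi\circ\Psi$ pushes $f\mu\otimes\gamma_N$ onto a probability measure $\hat f\mu$ with $|\log\hat f|\le CM^2+\log2$.

\emph{Step 5: conclusion.} Let $S$ be the map given by Lemma \ref{lem:Moser} for $\hat f$. Let $G_1,\dots,G_4$ be standard Gaussian vectors of the appropriate dimensions, independent of each other and of $Y$. Then
\[
Y_1=\Phi_{j+1}(Y,G_1)\sim f\mu,\qquad Y_2=\Phi(\Psi(Y_1,G_2))\sim\hat f\mu,\qquad Y_3=S(Y_2+G_3)\sim\mu_1 ,
\]
and $R(Y_3,G_4)$ has law $\int\mu^\theta d\mu_1(\theta)=\mu$. All these maps have Lipschitz constants depending only on $\ell$, and together they use $2(j+k+2)n$ Gaussian coordinates.
\end{proof}

\begin{rem}
The Gaussian factor cannot be omitted, since $\nu$ may be discrete. The hypothesis on $W_1$ may be replaced by $H(\mu|\nu)\le D$, by $H(\nu|\mu)\le D$, or by $d_{TV}(\mu,\nu)\le1-e^{-D}$, with constants depending also on $D$. Indeed, each of these implies $W_1(\mu,\nu)\le2\ell\sqrt{2D}$ by the Bobkov--G\"otze theorem \cite{BG}. In the last case, compare both measures with the normalization of $\min(\mu,\nu)$.
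\end{rem}

Define the approximate transport constant
\[
L_{App}(\mu):=\inf_\nu\{L_{Lip}(\nu)+W_1(\mu,\nu)\}.
\]
Unlike $L_{Lip}$, it is a $1$-Lipschitz function of $\mu$ in the $W_1$ distance.

\begin{cor}\label{cor:char}
Let $\mu$ be $\kappa$-semi-log-concave, and assume that $\ell:=\max(L_{LS}(\mu),L_{App}(\mu))$ is finite and $\kappa\ell^2\le K$. Then $\ell\le L_{Lip}(\mu)\le C(K)\,\ell$. If $\mu$ is log-concave, then
\[
L_{Lip}(\mu)\le C\max(L_{Con}(\mu),L_{App}(\mu)).
\]
\end{cor}

\begin{proof}
The lower bound is clear. For the upper bound, choose a $2\ell$-Lipschitz map $F$ such that $\nu=F_\#\gamma_N$ satisfies $W_1(\mu,\nu)\le2\ell$. Apply Theorem \ref{thm:main} with $2\ell$, and compose with $F$. In the log-concave case, $L_{LS}\le CL_{Con}$ by Theorem \ref{thm:Mil}.
\end{proof}

\begin{rem}
The recent preprint \cite{OAI} bounds $L_{LS}(\mu)$, for centered log-concave $\mu$, by a universal multiple of the subgaussian constant of linear functionals. Given that result, the latter constant may replace $L_{Con}(\mu)$ above. We make no use of this.
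\end{rem}

\subsection{One-Sided and $\Psi_1$-Lipschitz Perturbations}

The $\Psi_1$-Lipschitz distance $\widetilde W_{\Psi_1}(\mu,\nu)$ of \cite{M2} is the least $W$ such that
\[
\Big|\log\int e^g\,d\mu-\log\int e^g\,d\nu\Big|\le W\|g\|_{Lip}\qquad\text{for all Lipschitz }g .
\]

\begin{cor}\label{cor:HS}
Let $\nu$ be a probability measure on $\R^n$ with $L_{Con}(\nu)\le\sigma$, and let $\mu$ be $\kappa$-semi-log-concave with $\kappa\sigma^2<1$. Assume that for some $D\ge0$,
\[
\mu\le e^D\nu\qquad\text{or}\qquad\widetilde W_{\Psi_1}(\mu,\nu)\le\sigma\sqrt D .
\]
Then $\mu$ is the law of $T(Y,\sigma\sqrt{1+D}\,G)$, with $Y\sim\nu$ and $G\sim\gamma_{mn}$ independent, where $m$ and $\|T\|_{Lip}$ are bounded in terms of $\kappa\sigma^2$ and $D$. If $\kappa=0$ these bounds are universal, and in particular
\begin{equation}\label{eq:HS}
L_{Lip}(\mu)\le C\sqrt{1+D}\;L_{Lip}(\nu).
\end{equation}
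\end{cor}

\begin{proof}
As in \cite{M2}, we first transfer concentration. Let $u$ be $1$-Lipschitz with $\int u\,d\nu=0$. Under either hypothesis, for all $t\in\R$ and $\eta\in(0,1/2]$,
\[
\int e^{tu}\,d\mu\le\exp\Big(\frac D{2\eta}+\frac{(1+\eta)\sigma^2t^2}2\Big).
\]
Taking $\eta=1/2$ shows that the mean and the median of $u$ under $\mu$ are at most $C\sigma\sqrt{1+D}$ in absolute value. In particular $W_1(\mu,\nu)\le C\sigma\sqrt{1+D}$. Markov's inequality and the bound $(r-s)_+^2\ge r^2/(1+\eta)-s^2/\eta$, valid for $r,s\ge0$, give
\[
\mu\{u>\med_\mu u+r\}\le\exp\Big(\frac{C(1+D)}\eta-\frac{r^2}{2(1+\eta)^2\sigma^2}\Big).
\]
Choose $\eta$ with $(1+\eta)^2\kappa\sigma^2<1$. By Theorem \ref{thm:Mil}, $L_{LS}(\mu)\le C'\sigma\sqrt{1+D}$, where $C'$ depends on $\kappa\sigma^2$ and $D$, and is universal if $\kappa=0$. Now apply Theorem \ref{thm:main}. For \eqref{eq:HS}, take $\sigma=L_{Lip}(\nu)$.
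\end{proof}

For instance, let $\nu$ be log-concave and let $A$ be a convex set of positive measure. By \eqref{eq:HS}, conditioning $\nu$ on $A$ multiplies $L_{Lip}$ by at most $C\sqrt{1+\log(1/\nu(A))}$. The uniform measure on $[0,1]^n$ has $L_{Lip}\le1$, which gives the example in the Introduction.

\section{From concentration to Lipschitz transport}\label{sec:conc}

\begin{thm}\label{thm:conc}
Let $\omega:[0,\infty)\to[0,\infty)$ be concave and non-decreasing, with $I:=\int_1^\infty\omega(x)x^{-2}dx<\infty$. Let $\mu$ be a $\kappa$-semi-log-concave measure on $\R^n$ such that
\[
\mu\big\{u>\med_\mu u+\sqrt{\omega(x)}\big\}\le e^{-x}\qquad\text{for all $x\ge1$ and all $1$-Lipschitz $u$.}
\]
Then $L_{Lip}(\mu)\le C(\kappa,\omega)$. If $\kappa=0$, then $L_{Lip}(\mu)\le C\sqrt I$.
\end{thm}

Condition \eqref{eq:pconc} implies the hypothesis with $\omega(x)=\sigma^2(2x)^{2/p}$, for which $I\le2\sigma^2p/(p-2)$. This gives the bounds stated in the Introduction. The condition $I<\infty$ is familiar from the theory of ultracontractivity \cite{DS}. It allows us to approach $\mu$ using noise of bounded total variance, and Theorem \ref{thm:main} then makes the approximation exact.

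\begin{proof}
We start with a non-tight Transport-Entropy inequality (cf.\ \cite{GRS} and \cite[Section 4]{M2}): for a universal $C_0\ge1$,
\begin{equation}\label{eq:TE}
x\ge1,\quad H(\nu|\mu)\le x\qquad\Longrightarrow\qquad W_2(\nu,\mu)^2\le C_0\,\omega(x).
\end{equation}
Let $u$ be $1$-Lipschitz with $\mu$-median zero, and let $\xi$ be the least integer $i\ge1$ with $u^2\le\omega(i)$. Then $\mu\{\xi>i\}\le2e^{-i}$, so $\int e^{\xi/2}d\mu\le C$. The entropy inequality gives $\int\xi\,d\nu\le Cx$. By concavity, $\int u^2d\nu\le\omega(Cx)\le C\omega(x)$. The same bound holds for $\mu$ in place of $\nu$. Applying both to the function $u$ in \eqref{eq:Kant} proves \eqref{eq:TE}.

Next, for $s>0$ with $\kappa s\le1/2$, consider one step of the chain of Section \ref{sec:chain}, rescaled so that the added noise has variance $s$. It sends a law $\nu$ to a law $\nu'$ with
\begin{equation}\label{eq:step}
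H(\nu'|\mu)\le H(\nu_s|\mu_s)\le\frac{W_2(\nu,\mu)^2}{2s},\qquad L_{Lip}(\nu')^2\le\frac{L_{Lip}(\nu)^2+2s}{(1-\kappa s)^2}.
\end{equation}
The entropy bounds follow from data processing and joint convexity. The last bound follows from Lemma \ref{lem:R} and Cauchy--Schwarz.

Put $s_j=C_0\,\omega(2^j)2^{-j}$, so that $\sum_{j\ge1}s_j\le2C_0I$. Let $j_0\ge0$ be the least integer with $\kappa\sum_{j>j_0}s_j\le1/4$. Start from the uniform measure on a small cube in the interior of the support of $\mu$. If the cube is small enough, this measure has $L_{Lip}^2\le I$. Its entropy relative to $\mu$ is finite, hence at most $2^J$ for some $J>j_0$. Perform steps of variances $s_J,s_{J-1},\dots,s_{j_0+1}$. By \eqref{eq:TE} and \eqref{eq:step}, the step of variance $s_j$ improves the entropy bound from $2^j$ to $2^{j-1}$. Also $\prod_{j>j_0}(1-\kappa s_j)\ge3/4$. So, whatever the value of $J$, the final law $\nu$ satisfies
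\[
L_{Lip}(\nu)^2\le CI,\qquad W_1(\nu,\mu)^2\le C_0\,\omega(2^{j_0}).
\]
This bounds $L_{App}(\mu)$ in terms of $\kappa$ and $\omega$.

Finally, put $b=2^{j_0+1}$ and $a=b/\omega(b)=C_0/s_{j_0+1}$, so that $a>\kappa/2$. By concavity, $\omega(x)\le x/a$ for $x\ge b$. Hence $\mu\{u>\med_\mu u+r\}\le e^{b-ar^2}$ for all $r\ge0$, and Theorem \ref{thm:Mil} bounds $L_{LS}(\mu)$. Corollary \ref{cor:char} completes the proof. If $\kappa=0$, then $j_0=0$ and $\omega(2)\le2\omega(1)\le2I$, so that both $L_{App}(\mu)$ and $L_{LS}(\mu)$ are at most $C\sqrt I$.
\end{proof}

\section{Sharpness}\label{sec:sharp}

The factor $\sqrt{1+D}$ in \eqref{eq:HS} is optimal. For $D\ge2$, the uniform measure on $[0,\sqrt D]$ is at most $e^D\gamma_1$, and its standard deviation is $\sqrt{D/12}$.

The condition $\kappa\sigma^2<1$ in Corollary \ref{cor:HS} is optimal too. The following example is in the spirit of Chen and Wang \cite{CW}.

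\begin{prop}
There is a $1$-semi-log-concave measure $\mu\le C\gamma_1$ on $\R$ with $L_{Lip}(\mu)=\infty$.
\end{prop}

\begin{proof}
Let $a_j=j!$ for $j\ge1$. Set $V(x)=x^2/2$ for $x\le1$, and
\[
V(x)=x^2/2+(x-a_j)(a_{j+1}-x)\qquad\text{on }[a_j,a_{j+1}].
\]
Then $V+x^2/2$ is convex, and $\mu\propto e^{-V}dx$ satisfies $\mu\le C\gamma_1$. Let $x_j=a_{j+1}-1$ and $t_j=\mu[x_j,\infty)$. On $[x_j,a_{j+1}]$ we have $V'\le a_j+1$, so the density of $\mu$ at $x_j$ is at most $Ca_jt_j$. On the other hand, $\sqrt{\log(1/t_j)}\ge ca_{j+1}$ for large $j$. Since $a_j/a_{j+1}\to0$, the measure $\mu$ satisfies no Gaussian isoperimetric inequality, and we conclude by \eqref{eq:hier}.
\end{proof}

Lastly, the optimal transport map does not realize \eqref{eq:HS}.

\begin{prop}\label{prop:Brenier}
There is a log-concave measure $\mu\le C\gamma_2$ on $\R^2$ such that the Brenier map from $\gamma_2$ onto $\mu$ is not Lipschitz.
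\end{prop}

\begin{proof}
Let $\|\cdot\|$ be a norm on $\R^2$, invariant under the coordinate reflections, whose unit ball is the square $[-\frac12,\frac12]^2$ with smoothly rounded corners. We arrange that $\|y\|=2y_1$ whenever $|y_2|\le y_1/2$. Let $V=\|y\|^2/2$ and $\mu\propto e^{-V}dy$. Then $\mu\le C\gamma_2$, and $V$ is convex with bounded Hessian.

Suppose that the Brenier map $T$ is $L$-Lipschitz. Its inverse is Lipschitz by Caffarelli's theorem \cite{Caf,Kol}, since the Hessian of $V$ is bounded above. The change of variables formula then shows that $V(T(x))-|x|^2/2$ is bounded. By uniqueness, $T$ commutes with the coordinate reflections, so $T(0)=0$.

Let $S=(S_1,S_2)$ be a subsequential limit of $T(tx)/t$ as $t\to\infty$. It is an $L$-Lipschitz gradient of a convex function, it commutes with the reflections, and $\|S(x)\|=|x|$. Consequently $S(x_1,0)=(x_1/2,0)$ for $x_1>0$.

In the cone $|x_2|<x_1/(8L)$ the Lipschitz bound gives $|S_2|\le S_1/2$, and hence $S_1=|x|/2$. Since $S$ is a gradient, $\partial_1S_2=\partial_2S_1=x_2/(2|x|)$ in this cone. Integrating along the line $x_2=1$, we find that $S_2(x_1,1)\to\infty$ as $x_1\to\infty$. This contradicts $|S_2(x_1,1)|=|S_2(x_1,1)-S_2(x_1,0)|\le L$.
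\end{proof}

\end{document}
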